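# THE SLOWEST MODERATE DEVIATION RATE OF SAMPLE QUANTILES AND ORDER STATISTICS UNDER STATIONARY m-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

For every $m\ge1$ and $0<p<1$, we find the largest asymptotic variance of the indicators $I(X_i\le\xi_p)$ over all stationary $m$-dependent sequences with a continuous marginal distribution and $p$-quantile $\xi_p$. It is attained by moving maxima if $p\ge1/2$ and by moving minima if $p\le1/2$, and no other indicator process attains it. When the marginal density is continuous and positive near $\xi_p$, this gives the slowest possible moderate deviation rate of the sample quantile. It also gives the asymptotic worst-case error of confidence intervals formed from two order statistics. The proofs rest on a sharp correlation inequality, which extends a theorem of Gandolfi, Keane, and de Valk from $m=1$ to all $m$.

**Keywords:** correlation inequality, moderate deviation, moving maxima, order statistics, sample quantiles, stationary $m$-dependent sequences

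## 1. INTRODUCTION

Quantiles often have to be estimated from data of which little is known except that distant observations are independent. An error statement that uses only this knowledge must cover the least favorable dependence, so it is useful to know what that dependence is.

A sequence $\{X_i,i\in\mathbb Z\}$ is *$m$-dependent* if any two subfamilies whose index sets are more than $m$ apart are independent. It is *stationary* if its law is invariant under shifts. Indexing by $\mathbb Z$ is no restriction, since a one-sided sequence with these properties has a two-sided extension with the same properties. Suppose that the marginal distribution function $F$ is continuous. For $0<p<1$, put

$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \hat\xi_{np}=\inf\{x:F_n(x)\ge p\},$$

where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$. The order statistics are written $X_{(1)}\le\dots\le X_{(n)}$.

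Sen [11] studied the asymptotic normality of $\hat\xi_{np}$ under $m$-dependence. Moderate deviations for independent samples were obtained by Xu and Miao [14] and by Miao, Chen, and Xu [10]. Wu, Wang, and Hu [13] extended them as follows.

**THEOREM 1.1:** *Let $\{X_i\}$ be stationary and $m$-dependent. Suppose that $F$ is continuous and has a continuous density $f$ near $\xi_p$, with $f(\xi_p)>0$. If $b_n\to\infty$ and $b_n/\sqrt n\to0$, then for every $r>0$,*

$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|\hat\xi_{np}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*},\tag{1.1}$$

*where*

$$\delta^*=p(1-p)+2\sum_{s=1}^m\operatorname{Cov}\big(I(X_0\le\xi_p),I(X_s\le\xi_p)\big).\tag{1.2}$$

*The same holds for $X_{(k)}$ in place of $\hat\xi_{np}$ if $k=np+o(b_n\sqrt n)$.*

The dependence enters (1.1) only through $\delta^*$. We ask how large $\delta^*$ can be, and which sequences make it largest.

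Splitting the sample into residue classes modulo $m+1$, as in Hoeffding [8], gives $\delta^*\le(m+1)p(1-p)$. Positive definiteness of the covariances gives nothing better. The factor $m+1$ is also attained by repeating each of a series of independent observations $m+1$ times. That sequence is not stationary, however, and a random shift that makes it stationary destroys its $m$-dependence.

For $m=1$ the question concerns a single covariance. For functions of two consecutive independent variables, it is closely related to rearrangement problems for matrices and graphs; see Katz [9], Ahlswede and Katona [1], and de Valk [12]. Not every $m$-dependent sequence is a function of a moving window of independent variables (Burton, Goulet, and Meester [2]). The general one-dependent case was settled by Gandolfi, Keane, and de Valk [7].

**THEOREM 1.2:** *Among stationary one-dependent $\{0,1\}$-valued sequences $\{Y_i\}$ with mean $q\in[1/2,1)$, the maximum of $EY_0Y_1$ is $q^{3/2}$. It is attained by exactly one law if $q>1/2$ and by exactly two laws if $q=1/2$.*

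We know of no exact result for $m\ge2$. The difficulty is that different lags have different maximizers (Remark 2), so (1.2) cannot be maximized term by term. In this paper we prove an inequality for products of correlations at arbitrary lags, and use it to answer the question for all $m$ and $p$.

Section 2 states the results and Section 3 proves them, apart from one lemma that is proved in Section 4. Throughout, $m\ge1$ is fixed, $\log$ is the natural logarithm, $I(A)$ is the indicator of $A$, and $\Phi$ is the standard normal distribution function.

## 2. MAIN RESULTS

We begin with the correlation inequality. The bound in Theorem 1.2 is the case $m=1$, $k=2$, $s_1=s_2=1$.

**THEOREM 2.1:** *Let $\{Y_i\}$ be a stationary $m$-dependent $\{0,1\}$-valued sequence with mean $q\ge1/2$. If $s_1,\dots,s_k$ are positive integers with $s_1+\dots+s_k>m$, then*

$$\prod_{i=1}^kP(Y_{s_i}=1\mid Y_0=1)\le q.\tag{2.1}$$

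For $0<p<1$, put $q=\max(p,1-p)$ and

$$\Delta_m(p)=\sum_{s=-m}^m\big(q^{1+|s|/(m+1)}-q^2\big)=\frac{2q(1-q)}{1-q^{1/(m+1)}}-q-(2m+1)q^2 .$$

A *moving maximum* is a sequence $X_i=\max(\zeta_i,\dots,\zeta_{i+m})$, where the $\zeta_i$ are independent and identically distributed (i.i.d.). It has marginal $F$ when $\zeta_0$ has distribution function $F^{1/(m+1)}$. A *moving minimum* is defined analogously, and it too can have any prescribed marginal. We call $\{I(X_i\le\xi_p)\}$ the *indicator process* of $\{X_i\}$, and write $S_n=\sum_{i=1}^nI(X_i\le\xi_p)$.

**THEOREM 2.2:** *Let $\{X_i\}$ be stationary and $m$-dependent with continuous $F$, let $0<p<1$, and put $q=\max(p,1-p)$. Then*

$$\delta^*\le\Delta_m(p),\tag{2.2}$$

*and, for every $n\ge1$,*

$$\operatorname{Var}S_n\le\sum_{s=-m}^m(n-|s|)_+\big(q^{1+|s|/(m+1)}-q^2\big).\tag{2.3}$$

*Equality holds in (2.2) if and only if either $p\ge1/2$ and the indicator process has the same law as that of a moving maximum, or $p\le1/2$ and it has the same law as that of a moving minimum. In these cases equality also holds in (2.3).*

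*Consequently, for $F$ as in Theorem 1.1, the largest possible value of the limit (1.1) is*

$$-\frac{f^2(\xi_p)r^2}{2\Delta_m(p)}.$$

The next result concerns order statistics. It needs no density, and the worst case is taken before the limit.

**THEOREM 2.3:** *Let $0<p<1$, $x>0$ and $b_n>0$. Let $1\le k_n\le l_n\le n$ be integers with*

$$k_n=np-(x+o(1))b_n\sqrt n,\qquad l_n=np+(x+o(1))b_n\sqrt n .$$

*Let $\varepsilon_n$ be the supremum of $P(\xi_p\notin[X_{(k_n)},X_{(l_n)}])$ over all stationary $m$-dependent sequences with a continuous marginal distribution.*

*(i) If $b_n\to\infty$ and $b_n/\sqrt n\to0$, then $b_n^{-2}\log\varepsilon_n\to-x^2/(2\Delta_m(p))$.*

*(ii) If $b_n=1$, then $\varepsilon_n\to2\Phi\big(-x/\sqrt{\Delta_m(p)}\big)$.*

*Remark 1:* By (ii), the ranks $np\pm x\sqrt n$ give asymptotic coverage at least $1-\alpha$ over the whole class if and only if $x\ge\Phi^{-1}(1-\alpha/2)\sqrt{\Delta_m(p)}$. Strict convexity of $t\mapsto q^t$ shows that $\Delta_m(p)<(m+1)p(1-p)$. For the median, the ratio of the two sides is $\sqrt2-1/2=0.914\ldots$ when $m=1$, and tends to $2/\log2-2=0.885\ldots$ as $m\to\infty$.

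*Remark 2:* Theorem 2.1 also gives the maximum at each single lag $s\ge1$. With $k=\lfloor m/s\rfloor+1$ and all $s_i=s$, it yields

$$EY_0Y_s\le q^{1+1/k}\qquad(q\ge1/2).\tag{2.4}$$

Equality holds for $Y_i=B_iB_{i+s}\cdots B_{i+(k-1)s}$, where the $B_i$ are i.i.d. Bernoulli variables with mean $q^{1/k}$. This is the two-valued counterpart of the bound $\cos(\pi/(k+1))$ for the autocorrelation of a moving average (Davies, Pate, and Frost [3]).

*Remark 3:* The de Bruijn graph has the words of length $n\ge2$ over $D$ letters as vertices. Each word of length $n+1$ gives an arc from its prefix to its suffix. Let $A$ contain a proportion $q\ge1/2$ of the vertices. Apply (2.4) with $m=n-1$ and $s=1$ to $Y_i=I((\zeta_i,\dots,\zeta_{i+n-1})\in A)$, where the $\zeta_i$ are independent uniform letters. It shows that at least $2D^{n+1}q(1-q^{1/n})$ arcs have exactly one end in $A$. In particular, every bisection of the binary graph cuts at least

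$$2^{n+1}(1-2^{-1/n})\sim(2\log2)\,2^n/n$$

arcs. Feldmann et al. [5] constructed bisections of this asymptotic size for infinitely many $n$, so their constant is optimal.

## 3. PROOFS OF MAIN RESULTS

We use three lemmas. The first is a special case of the cumulant bound for dependency graphs in Féray, Méliot, and Nikeghbali [6, Chapter 9]. It is needed only for Theorem 2.3.

**LEMMA 3.1:** *If $Z_1,\dots,Z_n$ are $m$-dependent and $|Z_i|\le1$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}(2m+1)^{r-1}n$ in absolute value.*

The second lemma is a standard averaging argument for subadditive sequences.

**LEMMA 3.2:** *Let $1\le j<N$ be integers and let $w_1,\dots,w_j,\theta$ be real numbers. Suppose that $w_{i_1}+\dots+w_{i_k}\ge\theta$ whenever $i_1,\dots,i_k\in\{1,\dots,j\}$, not necessarily distinct, have sum $N$. Then*

$$w_1+\dots+w_j\ge\frac{j(j+1)}{2N}\,\theta .$$

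*Proof:* Let $\tau(n)$ be the minimum of $w_{i_1}+\dots+w_{i_k}$ over all representations $n=i_1+\dots+i_k$ with parts in $\{1,\dots,j\}$, and put $T_n=\tau(1)+\dots+\tau(n)$. For $n\ge2$, summing $\tau(n)\le\tau(i)+\tau(n-i)$ over $1\le i<n$ gives $(n-1)\tau(n)\le2T_{n-1}$. Hence $(n-1)T_n\le(n+1)T_{n-1}$, that is, $T_n/(n(n+1))$ is non-increasing. Since $\tau(i)\le w_i$ for $i\le j$,

$$\frac\theta N\le\frac{\tau(N)}N\le\frac{2T_{N-1}}{(N-1)N}\le\frac{2T_j}{j(j+1)}\le\frac{2(w_1+\dots+w_j)}{j(j+1)}.\qquad\blacksquare$$

The third lemma is the main step, and its proof is given in Section 4. For a stationary $\{0,1\}$-valued sequence $\{Y_i\}$ with mean $q>0$ and integers $s,t\ge0$, write

$$c(s)=EY_0Y_s,\qquad h(s)=c(s)/q,\qquad e(s,t)=EY_0(1-Y_s)Y_{s+t}.$$

Thus $h(s)=P(Y_s=1\mid Y_0=1)\in[0,1]$ and $h(0)=1$.

**LEMMA 3.3:** *Let $\{Y_i\}$ be a stationary $m$-dependent $\{0,1\}$-valued sequence with mean $q$. Let $s_1,\dots,s_k$ be positive integers with sum $L>m$. Put $t_0=0$ and $t_i=s_1+\dots+s_i$. Then*

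$$\begin{aligned}&\sum_{i=1}^k\big(q-c(s_i)\big)\big(c(t_{i-1})+c(L-t_i)\big)\\&\qquad\ge2q^2(1-q)+(2q-1)\sum_{i=1}^k\big(e(t_{i-1},s_i)+e(s_i,L-t_i)\big).\end{aligned}\tag{3.1}$$

*If $k=2$, the difference between the two sides is at least*

$$P\big((Y_0,Y_{s_1},Y_L,Y_{L+s_1},Y_{2L})=(0,1,0,1,1)\big).$$

*Proof of Theorem 2.1:* We use induction on $k$, with the notation of Lemma 3.3. If $k=1$, then $h(s_1)=q$ by $m$-dependence.

Let $k\ge2$ and suppose, for a contradiction, that $\Pi=\prod_{i=1}^kh(s_i)>q$. In particular every $h(s_i)$ is positive. For $2\le j<k$, the induction hypothesis applied to $t_j,s_{j+1},\dots,s_k$ gives

$$h(t_j)\prod_{i>j}h(s_i)\le q<\Pi .$$

Hence $h(t_j)\le\prod_{i\le j}h(s_i)$, and this is trivially true for $j=0,1$ as well. Merging the last parts instead of the first gives $h(L-t_j)\le\prod_{i>j}h(s_i)$ for $1\le j\le k$.

Since $q\ge1/2$, the last term of (3.1) is non-negative. Dividing (3.1) by $q^2$ and inserting these bounds, we obtain

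$$\begin{aligned}2(1-q)&\le\sum_{j=1}^k\big(1-h(s_j)\big)\big(h(t_{j-1})+h(L-t_j)\big)\\&\le\sum_{j=1}^k\big(1-h(s_j)\big)\Big(\prod_{i<j}h(s_i)+\prod_{i>j}h(s_i)\Big)=2(1-\Pi),\end{aligned}$$

because both sums in the last line telescope. This contradicts $\Pi>q$. ∎

*Proof of Theorem 2.2:* Put $Y_i=I(X_i\le\xi_p)$ if $p\ge1/2$, and $Y_i=I(X_i>\xi_p)$ otherwise. Then $EY_i=q\in[1/2,1)$, and $\{Y_i\}$ has the same covariances as the indicator process. Write $N=m+1$ and $a=q^{1/N}$. We have

$$\begin{aligned}\delta^*&=q(1-q)+2q\sum_{s=1}^m(h(s)-q),\\ \operatorname{Var}S_n&=nq(1-q)+2q\sum_{j=1}^{n-1}\sum_{s=1}^{\min(j,m)}(h(s)-q).\end{aligned}\tag{3.2}$$

For the moving maxima and minima in the statement, $\{Y_i\}$ (or possibly $\{1-Y_i\}$ when $q=1/2$) has the law of

$$\{B_iB_{i+1}\cdots B_{i+m}\},\qquad B_i\text{ i.i.d. Bernoulli with mean }a.\tag{3.3}$$

Then $h(s)=a^s$ for $0\le s\le m$, so (2.2) and (2.3) hold with equality.

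*Step 1: the inequalities.* Put $g(s)=\max(h(s),q)$. Since $g\le1$, Theorem 2.1 gives

$$g(s_1)\cdots g(s_k)\le q\quad\text{whenever }s_1+\dots+s_k\ge N.\tag{3.4}$$

Let $g_1\ge\dots\ge g_m>0$ be the values $g(1),\dots,g(m)$ in decreasing order. Fix $j\le m$, and let $\ell_1<\dots<\ell_j$ be lags carrying the $j$ largest values. As $\ell_i\ge i$, (3.4) shows that Lemma 3.2 applies with $w_i=-\log g(\ell_i)$ and $\theta=-\log q$. It gives $g_1\cdots g_j\le a^{j(j+1)/2}$, that is,

$$G_j:=\sum_{i=1}^j\log(g_i/a^i)\le0\qquad(1\le j\le m).$$

For $u,v>0$ we have $u-v\le u\log(u/v)$, with equality only if $u=v$. Summation by parts therefore yields

$$\begin{aligned}\sum_{s=1}^j(h(s)-a^s)&\le\sum_{i=1}^j(g_i-a^i)\le\sum_{i=1}^jg_i\log\frac{g_i}{a^i}\\&=g_jG_j+\sum_{i=1}^{j-1}(g_i-g_{i+1})G_i\le0 .\end{aligned}\tag{3.5}$$

Together with (3.2), this proves (2.2) and (2.3). The assertion about (1.1) now follows from Theorem 1.1.

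*Step 2: the correlations in the case of equality.* Assume from now on that $\delta^*=\Delta_m(p)$. Then equality holds throughout (3.5) for $j=m$. Thus $h=g$ on $\{1,\dots,m\}$ and $g_i=a^i$, so $h(s)=a^{\pi(s)}$ for a permutation $\pi$ of $\{1,\dots,m\}$.

By (3.4), each of the $s$ indices $t\in\{N-s,\dots,m\}$ satisfies $\pi(t)\ge N-\pi(s)$. Only $\pi(s)$ elements of $\{1,\dots,m\}$ are that large, so $\pi(s)\ge s$ for every $s$. Hence $\pi$ is the identity and

$$c(s)=qa^s\qquad(0\le s\le m).\tag{3.6}$$

*Step 3: a filling property.* We show that, after replacing $Y_i$ by $1-Y_i$ if necessary when $q=1/2$,

$$Y_0=Y_N=1\ \Longrightarrow\ Y_1=\dots=Y_m=1\quad\text{a.s.}\tag{3.7}$$

Apply Lemma 3.3 to $(s_1,s_2)=(s,N-s)$, where $1\le s\le m$. By (3.6), the left side of (3.1) equals $2q^2-2c(s)c(N-s)=2q^2(1-q)$. Therefore

$$(2q-1)e(s,N-s)=0,\qquad P\big((Y_0,Y_s,Y_N,Y_{N+s},Y_{2N})=(0,1,0,1,1)\big)=0.\tag{3.8}$$

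If $q>1/2$, the first identity gives (3.7).

Let $q=1/2$. Then $\{1-Y_i\}$ also satisfies (3.6), and hence (3.8). Read the sequence along the sites $\dots,s-N,0,s,N,N+s,\dots$. By (3.8) for $s$ and for $N-s$, almost surely neither $01011$ nor $10100$ appears at five consecutive sites of this set.

Suppose that $0101$ appeared at four consecutive sites with positive probability. The sixth site is at distance $N$ from the fourth, so its value is independent of these four. Then $010110$ or $010100$ would have positive probability, which has just been excluded. The same argument excludes $1010$. Consequently, almost surely,

$$\begin{aligned}(Y_0,Y_s,Y_N)=(1,0,1)&\ \Longrightarrow\ Y_{s-N}=Y_{N+s}=1,\\(Y_0,Y_s,Y_N)=(0,1,0)&\ \Longrightarrow\ Y_{s-N}=Y_{N+s}=0.\end{aligned}$$

Suppose that (3.7) fails for both $\{Y_i\}$ and $\{1-Y_i\}$. Then the first of these two patterns has positive probability for some $s$, and the second for some $s'$. By symmetry we may assume $s\ge s'$. Put $M=2N+s-s'\ge 2N$. The events

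$$\{(Y_0,Y_s,Y_N)=(1,0,1)\}\quad\text{and}\quad\{(Y_M,Y_{M+s'},Y_{M+N})=(0,1,0)\}$$

are independent, so they occur together with positive probability. The first forces $Y_{N+s}=1$ and the second forces $Y_{M+s'-N}=0$. Since $M+s'-N=N+s$, this is a contradiction.

*Step 4: identification of the law.* Let $1\le j\le m$. If $Y_0=Y_j=Y_{j+N}=1$, then (3.7) on $[j,j+N]$ gives $Y_N=1$, and (3.7) on $[0,N]$ gives $Y_0=\dots=Y_j=1$. Since $Y_{j+N}$ is independent of $(Y_0,\dots,Y_j)$ and $q>0$, it follows that

$$Y_0Y_j=Y_0Y_1\cdots Y_j\quad\text{a.s.}\qquad(1\le j\le m).\tag{3.9}$$

Put $r_j=EY_0Y_1\cdots Y_j$. By (3.6) and (3.9), $r_j=qa^j$ for $j\le m$. For $j\ge N$, (3.7) and $m$-dependence give $r_j=E(Y_0\cdots Y_{j-N}\,Y_j)=qr_{j-N}$. Hence $r_j=qa^j$ for all $j\ge0$.

Now split a finite set $A\subset\mathbb Z$ wherever two successive elements are more than $m$ apart. The pieces index independent families, and (3.9) allows each piece to be filled in to an interval. Thus $E\prod_{i\in A}Y_i$ is a product of numbers $r_j$, and it has the same value as for (3.3). These moments determine the law of a $\{0,1\}$-valued sequence, so $\{Y_i\}$ has the law of (3.3). ∎

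*Proof of Theorem 2.3:* Write $\Delta=\Delta_m(p)$. Since $F$ is continuous, the event $\{\xi_p\notin[X_{(k_n)},X_{(l_n)}]\}$ coincides almost surely with $\{S_n<k_n\}\cup\{S_n\ge l_n\}$.

By Lemma 3.1 and $r^r\le e^rr!$, the cumulant series of $S_n$ converges on a disc depending only on $m$. Hence there is $C=C(m)$ such that, for complex $|z|\le1/C$,

$$Ee^{z(S_n-np)}=\exp\Big\{\frac{z^2}2\operatorname{Var}S_n+\rho_n(z)\Big\},\qquad|\rho_n(z)|\le Cn|z|^3.\tag{3.10}$$

The terms defining $\Delta$ are positive, so (2.3) gives $\operatorname{Var}S_n\le n\Delta$.

(i) Markov's inequality and (3.10), with $z=\pm xb_n/(\Delta\sqrt n)$, give

$$\varepsilon_n\le2\exp\Big\{-\Big(\frac{x^2}{2\Delta}+o(1)\Big)b_n^2\Big\}.$$

For the lower bound, take a sequence with $\delta^*=\Delta$. For every real $\lambda$, (3.10) gives

$$\frac1{b_n^2}\log E\exp\Big\{\frac{\lambda b_n}{\sqrt n}(S_n-np)\Big\}\to\frac{\lambda^2\Delta}2 .$$

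By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $\liminf b_n^{-2}\log P(S_n\ge l_n)\ge-x^2/(2\Delta)$.

(ii) For each $n$, choose a law whose error probability is within $1/n$ of $\varepsilon_n$. Every subsequence has a further subsequence along which $n^{-1}\operatorname{Var}S_n\to v\in[0,\Delta]$. Along it, (3.10) with imaginary $z$ shows that $(S_n-np)/\sqrt n$ converges in distribution to a centered normal variable of variance $v$. The error probability therefore tends to $2\Phi(-x/\sqrt v)$, read as $0$ if $v=0$. Hence $\limsup\varepsilon_n\le2\Phi(-x/\sqrt\Delta)$. A fixed sequence with $\delta^*=\Delta$ gives the matching lower bound. ∎

## 4. PROOF OF LEMMA 3.3

We compare the sequence on two adjacent windows of length $L$. For $0\le i\le k$, put

$$U_i=Y_{t_i},\qquad W_i=Y_{L+t_i}.$$

Then $U_k=W_0$. Since $L>m$,

$$(U_0,\dots,U_i)\text{ is independent of }(W_i,\dots,W_k)\quad\text{for every }i.\tag{4.1}$$

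Define

$$Z=\sum_{i=1}^k(1-U_{i-1})\big\{U_iW_i+W_{i-1}(1-W_i)\big\},\qquad R=(1-U_0)W_k(Z-U_k).$$

We claim that $R\ge0$. It suffices to show that $Z\ge1$ when $U_0=0$ and $U_k=1$. Let $j\ge1$ be the first index with $U_j=1$. If $W_j=1$, then $(1-U_{j-1})U_jW_j=1$. If $W_j=0$, then, because $W_0=U_k=1$, there is $1\le i\le j$ with $W_{i-1}=1$ and $W_i=0$. The choice of $j$ gives $U_{i-1}=0$, so $(1-U_{i-1})W_{i-1}(1-W_i)=1$. This proves the claim.

To compute $ER$, write

$$d_i=q-c(s_i),\quad u_i=c(t_{i-1}),\quad v_i=c(L-t_i),\quad\alpha_i=e(t_{i-1},s_i),\quad\beta_i=e(s_i,L-t_i).$$

By stationarity and (4.1) at the index $i$,

$$E\big[(1-U_0)(1-U_{i-1})U_i\cdot W_iW_k\big]=(d_i-\alpha_i)v_i .$$

By stationarity and (4.1) at the index $i-1$,

$$E\big[(1-U_0)(1-U_{i-1})\cdot W_{i-1}(1-W_i)W_k\big]=(u_i-2q+1)\beta_i .$$

The variables $Y_0,Y_L,Y_{2L}$ are independent, so $E(1-U_0)U_kW_k=q^2(1-q)$. Hence

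$$ER=\sum_{i=1}^k\big\{(d_i-\alpha_i)v_i+(u_i-2q+1)\beta_i\big\}-q^2(1-q).\tag{4.2}$$

Let $R'\ge0$ be constructed in the same way from the reversed sequence $\{Y_{-i}\}$ and the reversed list $s_k,\dots,s_1$. Time reversal preserves $c$ and interchanges the two arguments of $e$. In the reversed list, the parts before $s_i$ have sum $L-t_i$ and those after it have sum $t_{i-1}$. Thus $u_i$ is interchanged with $v_i$, and $\alpha_i$ with $\beta_i$:

$$ER'=\sum_{i=1}^k\big\{(d_i-\beta_i)u_i+(v_i-2q+1)\alpha_i\big\}-q^2(1-q).\tag{4.3}$$

When (4.2) and (4.3) are added, the terms $\alpha_iv_i$ and $\beta_iu_i$ cancel. What remains is

$$\sum_{i=1}^kd_i(u_i+v_i)-2q^2(1-q)-(2q-1)\sum_{i=1}^k(\alpha_i+\beta_i)=ER+ER'\ge0,$$

which is (3.1).

Finally, let $k=2$. On the event $(U_0,U_1,U_2,W_1,W_2)=(0,1,0,1,1)$ we have $Z=1$ and $U_2=0$, so $R=1$. Therefore $ER+ER'$ is at least the probability of this event. ∎
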